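\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\hE}{\widehat E}
\newcommand{\e}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}
\newcommand{\si}{\sigma}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Example}{Example}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Sharp rates of greedy convex optimization under one-sided smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that greedy algorithms based on function values need only a lower bound on the mixed second differences of the objective. If this bound has modulus $\om$, then for any dictionary $m$ iterations of the relaxed greedy algorithm come within $\om(3k/m)$ of the best $k$-term convex combination. A randomized algorithm comes within $(1+\e)\om(k/m)$. For dictionaries of size $n$, improving these bounds by more than a constant factor requires $n^{ck}$ evaluations. For linear $\om$ the constant $1$ is exact as $m/k\to\infty$. We also find the optimal order of the error for convex supermodular functions, which need not be differentiable.
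\end{abstract}

\section{Introduction}

Let $\D$ be a subset of a real linear space $X$, called a dictionary, and let $S$ be its convex hull. We look for sparse approximate solutions of the problem
\begin{equation}\label{1.1}
\inf_{x\in S}E(x),
\end{equation}
where $E:S\to\R$ is convex and bounded below. Let $\Sigma_k$ be the set of convex combinations of at most $k$ elements of $\D$, and put
$$
b_k:=\inf_{f\in\Sigma_k}E(f).
$$
The following algorithm is due to Zhang \cite{Z}. It uses only values of $E$.

\medskip
{\bf Relaxed $E$-Greedy Algorithm with errors $\{\de_j\}$ (REGA($\{\de_j\}$)).} Let $\de_j\ge0$ and $G_0\in S$. At iteration $m\ge1$ take any $G_m=(1-\la_m)G_{m-1}+\la_m\varphi_m$, with $\varphi_m\in\D$ and $\la_m\in[0,1]$, such that
$$
E(G_m)\le\inf_{0\le\la\le1;\,g\in\D}E((1-\la)G_{m-1}+\la g)+\de_{m-1}.
$$

When $X$ is a Banach space, the algorithm is analyzed through the modulus of smoothness
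$$
\rho(E,u):=\tfrac12\sup_{x\in\overline S,\,\|y\|=1}|E(x+uy)+E(x-uy)-2E(x)|.
$$
Temlyakov \cite{T}, extending \cite{Z} and \cite{DT}, proved the following for symmetric normalized dictionaries and $G_0=0$.

\begin{Theorem}[\cite{T}]\label{T1.1}
If $\rho(E,u)=o(u)$ and $\de_j\to0$, then $E(G_m)\to\inf_SE$. If $\rho(E,u)\le\gamma u^q$, $1<q\le2$, and $\de_j\le c(j+1)^{-q}$, then $E(G_m)-\inf_SE=O(m^{1-q})$.
\end{Theorem}

Uniform smoothness excludes many basic objectives, such as entropies, free energies, mutual information, and the usual distances between measures. The proof of Theorem \ref{T1.1} compares a step of the REGA with a step of the Frank--Wolfe algorithm, and so it cannot detect an advantage of function values over derivatives. We show that there is such an advantage, and we determine what can be achieved in a much larger class of functions.

Identify $x\in S$ with $(x,1)\in X\times\R$, and let $\C:=\{tx:x\in S,\ t\ge0\}$ be the cone generated by $S$ in $X\times\R$. For $x\in S$ and $t\ge0$ put $|tx|:=t$ and $\hE(tx):=tE(x)$. The function $\hE$ is convex and subadditive on $\C$. Write $\Delta_a\hE(x):=\hE(x+a)-\hE(x)$.

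A {\it modulus} is a continuous concave nondecreasing function $\om\not\equiv0$ on $[0,\infty)$ with $\om(0)=0$. We write $E\in\F(\om)$ if
\begin{equation}\label{1.2}
\Delta_a\hE(x+b)\ge\Delta_a\hE(x)-|a|\,\om\big(|b|/|x|\big),\qquad x,a,b\in\C,\quad x\ne0.
\end{equation}
For twice differentiable $E$, this holds with $\om(u)=K\ln(1+u)$ whenever
$$
\langle E''(x)(g-x),h-x\rangle\ge-K,\qquad x\in S,\quad g,h\in\D.
$$
The classical curvature condition (see \cite{Ja}) bounds the same quantity from both sides. The functions of Theorem \ref{T1.1} with $\rho(E,u)\le\gamma u^q$ satisfy (\ref{1.2}) with $\om(u)=2^{q+1}\gamma u^{q-1}$. The negative Shannon and von Neumann entropies satisfy it with $\om(u)=\ln(1+u)$, for every dictionary and in every dimension. The Frank--Wolfe algorithm can fail to converge under (\ref{1.2}). These facts are proved in Section 2.

\begin{Theorem}\label{T1.2}
Let $E\in\F(\om)$. Then for all $k,m\ge1$ the REGA($\{\de_j\}$) satisfies
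$$
E(G_m)\le b_k+\om\Big(\frac{3k}{m+1}\Big)+\sum_{j=1}^m\frac{j(j+1)}{m(m+1)}\,\de_{j-1}.
$$
If $\de_j\to0$, then $E(G_m)\to\inf_SE$.
\end{Theorem}

The algorithm does not depend on $k$ or $\om$, and the bound does not depend on $G_0$. Unlike Theorem \ref{T1.1}, the bound involves the ratio $k/m$. Our main result consists of the next two theorems, which show that this dependence is the correct one for all algorithms. Sparsity alone gives no lower bound here, since for $m\ge k$ every element of $\Sigma_k$ is an admissible answer.

\begin{Theorem}\label{T1.3}
Let $\D$ have $n\ge2$ elements, and let $m\ge1$, $\e\in(0,1)$ and a modulus $\om$ be given. There is a randomized algorithm which makes $O(nm^4\e^{-2}\ln n)$ evaluations of $E\in\F(\om)$ and returns an arithmetic mean $G$ of $m$ elements of $\D$ such that, for all $k\ge1$,
$$
\Ex[E(G)]\le b_k+(1+\e)\,\om(k/m).
$$
\end{Theorem}

\begin{Theorem}\label{T1.4}
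Let $\D$ be the standard basis of $\R^n$.

{\rm(a)} There are absolute constants $c,C>0$ with the following property. Let $1\le k\le m$, $n\ge Cm^2$, and let $\om$ be any modulus. For every randomized algorithm that makes at most $n^{ck}$ exact evaluations and returns $G\in\Sigma_m$, there is $E\in\F(\om)$ such that, with probability at least $1/2$,
$$
E(G)\ge b_k+\tfrac1{72}\,\om(k/m).
$$

{\rm(b)} Let $\om(u)=Ku$ or $\om(u)=K\ln(1+u)$. For every $\e>0$ there is $\si_0>0$ such that, for $k/m\le\si_0$, part {\rm(a)} holds with $1-\e$ in place of $1/72$. In this case $c$ and $C$ depend only on $\e$ and $k/m$.
\end{Theorem}

Thus the REGA has the optimal order for every modulus. In case (b), with $k/m$ fixed and small, there is a sharp threshold. Accuracy $(1+\e)\om(k/m)$ costs a number of evaluations nearly linear in $n$, while accuracy $(1-\e)\om(k/m)$ costs a fixed power of the number of possible supports.

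Our last result concerns unconstrained minimization over the cone $X_+\subset X$ of nonnegative combinations of elements of $\D$. A function $E:X_+\to\R$ is called {\it supermodular} if
\begin{equation}\label{1.3}
E(x+a+b)-E(x+a)-E(x+b)+E(x)\ge0,\qquad x,a,b\in X_+.
\end{equation}
Let $\Sigma_k^+$ be the set of nonnegative combinations of at most $k$ elements of $\D$. Greedy approximation may fail for nonsmooth norms \cite{DGDS}. We avoid this by averaging $E$ over dilations in the $E$-Greedy Algorithm with Free Relaxation of \cite{DT}, \cite{T}. The resulting algorithm, the AGAFR($\{\de_j\}$), is defined in Section 3. Its error depends only on the behavior of $E$ on a single ray.

\begin{Theorem}\label{T1.5}
{\rm(a)} For all $k,m\ge1$ there is a finitely valued random variable $W\ge0$ with $\Ex(W-1)^2\le32k/m$ such that, for every dictionary, every convex supermodular $E$, and every $f\in\Sigma_k^+$, the output $G_m\in\Sigma_m^+$ of the AGAFR($\{\de_j\}$) satisfies
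$$
E(G_m)\le\Ex[E(Wf)]+\sum_{j<m}\de_j.
$$
In particular, let $1\le q\le2$, $\gamma>0$, $b\in\R$, and suppose that
\begin{equation}\label{1.4}
E(tf)\le b+\gamma|t-1|^q\qquad\text{for all }t\ge0.
\end{equation}
Then $E(G_m)\le b+\gamma(32k/m)^{q/2}+\sum_{j<m}\de_j$.

{\rm(b)} Let $\D,k,m,n,c$ be as in Theorem \ref{T1.4}{\rm(a)}. For every randomized algorithm that makes at most $n^{ck}$ evaluations and returns $G\in\Sigma_m^+$, there are a convex supermodular $E$, an element $f\in\Sigma_k^+$ and a number $b$ satisfying (\ref{1.4}) such that
$E(G)\ge b+10^{-6}\gamma(k/m)^{q/2}$ with probability at least $1/2$.
\end{Theorem}

We now compare these results with earlier work. Without structural assumptions, competing with the best $k$-term solution is computationally hard even for least squares \cite{FKT}. The usual assumptions are smoothness together with either strong convexity or a bound on the coefficients \cite{SSZ}. For the Kullback--Leibler divergence, smoothness is obtained in \cite{LB} and \cite{LKGR} by bounding the densities or their ratios. The closest results that we know concern particular, explicitly given objectives. Bhaskara, Suresh and Zadimoghaddam \cite{BSZ} solve a nonnegative linear system that has a nonnegative $k$-sparse solution to relative $\ell_1$ error $\e$ with $O(k/\e^3)$ terms. Barman, Fawzi and Ferm\'e \cite{BFF} find the exact approximation ratio for concave coverage problems. In the setting of \cite{BSZ}, Theorem \ref{T1.5} gives $O(k/\e^2)$ terms. In our theorems, however, $E$ is an arbitrary member of the class and is known only through its values, and the lower bounds use no complexity assumption.

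Several ideas come from combinatorial optimization. Summing the gains of the $k$ terms of a competitor is the argument of Nemhauser, Wolsey and Fisher \cite{NWF}. A different one-sided condition on the Hessian was used for maximization in \cite{GSS}. Averaging over dilations is close to the non-oblivious potentials of \cite{FW}. The proof of Theorem \ref{T1.3} is in the spirit of the equilibrium bounds of \cite{RS}. Hiding a set inside a symmetric function is the method of \cite{NW} and \cite{V}; here it has to be carried out within the class of convex functions.

Section 2 contains criteria and examples. The upper bounds are proved in Section 3 and the lower bounds in Section 4.

\section{One-sided smoothness in convex optimization}

For differentiable $E$ let $L(x,g):=E(x)+\langle E'(x),g-x\rangle$. Let $S_n$ be the convex hull of the standard basis $e_1,\dots,e_n$ of $\R^n$. For a function $F$ with Hessian $H$ at $x\in S_n$ put
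$$
\Gamma_{ij}(F):=\langle H(e_i-x),e_j-x\rangle.
$$
If $H$ is positive semidefinite, then
\begin{equation}\label{2.1}
\langle H(e_i-x),e_j-x\rangle\ge H_{ij}-(Hx)_i-(Hx)_j.
\end{equation}

\begin{Lemma}\label{L2.1}
{\rm(a)} Inequality (\ref{1.2}) holds if $E$ is differentiable, $\om$ is nondecreasing, and
$$
L\Big(\frac{x+uy}{1+u},g\Big)\ge L(x,g)-\om(u),\qquad x,y,g\in S,\quad u\ge0.
$$

{\rm(b)} Let $E$ be continuous on $S_n$. Suppose that at all points with positive coordinates $E$ is of class $C^2$ and $\Gamma_{ij}(E)\ge-K$ for all $i,j$. Then (\ref{1.2}) holds with $\om(u)=K\ln(1+u)$.
\end{Lemma}

\begin{proof}
For $a=|a|g$, $g\in S$, we have
$$
\Delta_a\hE(x)=\int_0^{|a|}L\Big(\frac{x+sg}{|x|+s},g\Big)\,ds.
$$
Replacing $x$ by $x+b$ lowers the integrand by at most $\om(|b|/(|x|+s))\le\om(|b|/|x|)$. This proves (a).

In (b), by continuity we may assume that $x$ has positive coordinates. Then so do all the points in the argument for (a). With $x_u:=(x+uy)/(1+u)$,
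$$
\frac{d}{du}L(x_u,g)=\frac{\langle E''(x_u)(y-x_u),g-x_u\rangle}{1+u}\ge-\frac{K}{1+u},
$$
because the numerator is an average of the numbers $\Gamma_{ij}(E)$. It remains to integrate in $u$.
\end{proof}

\begin{Example}[Uniformly smooth functions]
Let $\|g\|\le1$ on $\D$. By \cite[Lemma 2.1]{T}, $0\le E(z)-L(x,z)\le2\rho(E,\|z-x\|)$ for $x\in S$. Put $\la:=u/(1+u)$ and $x':=(1-\la)x+\la y$. The affine function $A(z):=L(x,z)-L(x',z)$ satisfies $A(x)\ge0$ and $A(z)\le2\rho(E,\|z-x'\|)$. Taking $z=(1-\la)x+\la g$ we get
$$
A(g)\le2\rho(E,2\la)/\la.
$$
Hence (\ref{1.2}) holds for any modulus that majorizes the right side as a function of $u$. If $\rho(E,u)\le\gamma u^q$, we may take $\om(u)=2^{q+1}\gamma u^{q-1}$.
\end{Example}

\begin{Example}[Entropies]
Let $\mu$ be a probability measure, $E(x):=\int x\ln x\,d\mu$, and let $\D$ be any family of probability densities on which $E$ is finite. Then
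$$
\hE(x)=\int x\ln x\,d\mu-|x|\ln|x|.
$$
The first term has nonnegative mixed differences, since $t\ln t$ is convex. The mixed difference of $-|x|\ln|x|$ equals $-\int_0^{|a|}\ln(1+|b|/(|x|+s))\,ds$. So (\ref{1.2}) holds with $\om(u)=\ln(1+u)$. The same is true for $E(x)=\operatorname{tr}x\ln x$ on density matrices: its derivative in a positive semidefinite direction $a$ is $\operatorname{tr}a(\ln x+I)$, and the logarithm is operator monotone.

Condition (\ref{1.2}) is preserved by affine substitutions and by adding affine functions, and moduli add under sums. It therefore covers any uniformly smooth energy with an entropy penalty. It also covers the negative mutual or Holevo information of a channel, with $\om(u)=\ln(1+u)$. Thus Theorem \ref{T1.3} finds $m$ equiprobable inputs, not necessarily distinct, that lose on average at most $(1+\e)\ln(1+k/m)$ nats against the best distribution on $k$ inputs.
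\end{Example}

\begin{Example}[Supermodular functions]
If $\D$ consists of nonnegative functions, every finite functional $\int\Psi(\theta,x(\theta))\,d\mu(\theta)$ with $\Psi(\theta,\cdot)$ convex satisfies (\ref{1.3}).

For an example of another kind, let $\nu$ and the elements of $\D$ be probability measures. Let $U$ be a family of measurable functions with values in $[-1,1]$ that is closed under maxima and minima, and put $E(x):=\sup_{u\in U}\int u\,d(x-\nu)$. This includes the total variation and bounded Lipschitz distances. For $u,v\in U$,
\begin{multline*}
\int u\,d(x+a-\nu)+\int v\,d(x+b-\nu)\\
\le\int\max(u,v)\,d(x+a+b-\nu)+\int\min(u,v)\,d(x-\nu),
\end{multline*}
which gives (\ref{1.3}). Every $f\in\Sigma_k$ satisfies (\ref{1.4}) with $b=E(f)$ and $\gamma=q=1$. So with $\de_j=0$ we get $E(G_m)\le b_k+\sqrt{32k/m}$. The same bound holds for any average of such functions, as in barycenter problems.
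\end{Example}

\begin{Remark}
Theorem \ref{T1.2} is false for the Frank--Wolfe algorithm (the WRGA of \cite{T} with $t_m=1$), in which $\varphi_m$ minimizes $\langle E'(G_{m-1}),g\rangle$ over $g\in\D$. Let $\D=\{e_0,e_1,\dots\}\subset\ell_1$, take $\theta_i>0$ with $\sum_{i\ge2}\theta_i=1/10$, and put
$$
E(x):=x_0+\sum_{i\ge2}\psi_i(x_i),\qquad\psi_i(t):=(t+\theta_i)\ln(1+t/\theta_i)-2t.
$$
Since $0\le t\psi_i''(t)\le1$, inequality (\ref{2.1}) and Lemma \ref{L2.1} give (\ref{1.2}) with $\om(u)=2\ln(1+u)$. Start at $G_0=e_0$. The partial derivative in $x_1$ is $0$, while it is $-1$ in every unused $x_i$, $i\ge2$. So $e_1$ is never chosen. As $\psi_i(t)-t\ge(3-e^2)\theta_i\ge-5\theta_i$, we have $E(G_m)\ge1/2$ for all $m$, although $E(e_1)=0$.
\end{Remark}

\section{Greedy algorithms under one-sided conditions}

Theorems \ref{T1.2} and \ref{T1.3} both use the following lemma. It concerns the slope of $\hE$ in the direction $g$, measured after $g$ has been inserted into the approximant.

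\begin{Lemma}\label{L3.1}
Let $E\in\F(\om)$, $y\in\C$, $|y|=1-1/m$, and $0<t\le1/(mk)$. Put
$$
\ell(g):=t^{-1}\Delta_{tg}\hE(y+g/m),\qquad g\in\D.
$$
Then $E(g)-\om(m)\le\ell(g)\le E(g)$. For every convex combination $f=\sum_{i=1}^kp_ig_i$ of elements of $\D$,
\begin{equation}\label{3.1}
\sum_{i=1}^kp_i\ell(g_i)\le E(f)+\om(k/m).
\end{equation}
\end{Lemma}

\begin{proof}
The upper bound on $\ell(g)$ follows from subadditivity. The lower bound follows from (\ref{1.2}) with $x=g/m$, $a=tg$, $b=y$.

Put $Y:=y+(1/m+t)\sum_{i=1}^kg_i$, and apply (\ref{1.2}) with
$$
x=y+g_i/m,\qquad a=tg_i,\qquad b=(1/m+t)\sum_{l\ne i}g_l.
$$
Here $|x|=1$, $|b|\le k/m$ and $x+a+b=Y$. Therefore
$$
t\ell(g_i)\le\hE(Y)-\hE(Y-tg_i)+t\om(k/m).
$$
By convexity and subadditivity,
$$
\sum_ip_i\hE(Y-tg_i)\ge\hE(Y-tf)\ge\hE(Y)-tE(f).
$$
The last two inequalities give (\ref{3.1}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.2}]
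Fix $f=\sum_{i=1}^kp_ig_i\in\Sigma_k$ and put $d_m:=E(G_m)-E(f)$. Take $s>0$, and set $a_i:=sp_ig_i\in\C$ and $a_{<i}:=\sum_{l<i}a_l$. Subadditivity and (\ref{1.2}) give
\begin{align*}
sE(f)&\ge\Delta_{sf}\hE(G_{m-1})=\sum_{i=1}^k\Delta_{a_i}\hE(G_{m-1}+a_{<i})\\
&\ge\sum_{i=1}^k\Delta_{a_i}\hE(G_{m-1})-\sum_{i=1}^k|a_i|\,\om(|a_{<i}|).
\end{align*}
The last sum is at most $\int_0^s\om(u)\,du\le s\om(s/2)$. The point $(G_{m-1}+a_i)/(1+sp_i)$ is a competitor at iteration $m$, so
$$
\hE(G_{m-1}+a_i)\ge(1+sp_i)\big(E(G_m)-\de_{m-1}\big).
$$
Summing over $i$ we obtain, for every $s>0$,
\begin{equation}\label{3.2}
d_m\le\frac{k}{k+s}\,d_{m-1}+\frac{s}{k+s}\,\om(s/2)+\de_{m-1}.
\end{equation}
If $\de_j\to0$, then (\ref{3.2}) implies $\limsup d_m\le\om(s/2)$. Since $s$, $k$ and $f$ are arbitrary, $E(G_m)\to\inf_SE$.

We turn to the rate. Lemma \ref{L3.1} with $m=1$ gives $\min_iE(g_i)\le E(f)+\om(k)$, and hence $d_1\le\om(k)+\de_0$. At iteration $j\ge2$ we use (\ref{3.2}) with $s=2k/(j-1)$. Put $u_1:=k$ and $u_j:=k/(j-1)$ for $j\ge2$. Then for all $j\ge1$
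$$
j(j+1)d_j\le(j-1)jd_{j-1}+2j\om(u_j)+j(j+1)\de_{j-1}.
$$
We sum over $j\le m$. Since $\sum_{j\le m}2j=m(m+1)$ and $\sum_{j\le m}2ju_j\le3km$, Jensen's inequality for $\om$ completes the proof.
\end{proof}

The next algorithm replaces the greedy choice by exponential weights built from the slopes of Lemma \ref{L3.1}.

\medskip
{\bf Randomized Exchange Algorithm.} Put
$$
N:=\lceil2m^4\e^{-2}\ln n\rceil,\qquad t:=\frac1{mn},\qquad\theta:=\frac1{\om(m)}\sqrt{\frac{2\ln n}{N}}.
$$
Let $P_1$ be the uniform distribution on $\D':=\{g\in\D:E(g)\le b_1+\om(m)\}$. For $r=1,\dots,N$ perform two steps.

(1) Draw $\varphi_1,\dots,\varphi_m$ independently from $P_r$. Set $y_r:=\frac1m\sum_{j<m}\varphi_j\in\C$ and $G^r:=y_r+\varphi_m/m$.

(2) For $g\in\D'$ compute $\ell_r(g):=t^{-1}\Delta_{tg}\hE(y_r+g/m)$, and take $P_{r+1}(g)$ proportional to $P_r(g)\exp(-\theta\ell_r(g))$.

The output $G$ is the point $G^r$ with the smallest value of $E$.

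\begin{proof}[Proof of Theorem \ref{T1.3}]
The algorithm makes at most $n+2nN$ evaluations. We may assume that $k\le n$.

By Lemma \ref{L3.1}, the values of $\ell_r$ on $\D'$ lie in the interval $[b_1-\om(m),b_1+\om(m)]$. We use the standard bound for exponential weights \cite[Theorem 2.2]{CL}: for any sequence of losses on at most $n$ points, with values in an interval of length $l$,
$$
\sum_{r=1}^N\langle P_r,\ell_r\rangle\le\min_{g\in\D'}\sum_{r=1}^N\ell_r(g)+\frac{\ln n}{\theta}+\frac{N\theta l^2}{8}.
$$
Here $\langle P_r,\ell_r\rangle:=\sum_gP_r(g)\ell_r(g)$. The minimum does not change if it is taken over all of $\D$. Indeed, if $E(g_*)=b_1$ and $g\notin\D'$, then $\ell_r(g)>b_1\ge\ell_r(g_*)$ for all $r$. So (\ref{3.1}) gives, for every realization,
\begin{equation}\label{3.3}
\frac1N\sum_{r=1}^N\langle P_r,\ell_r\rangle\le b_k+\om(k/m)+\om(m)\sqrt{\frac{2\ln n}{N}}\le b_k+(1+\e)\om(k/m).
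\end{equation}
In the last step we used $\om(m)\le m^2\om(1/m)$.

Now condition on the rounds preceding round $r$. The function $\ell_r$ does not depend on $\varphi_m$, and $\varphi_1,\dots,\varphi_m$ are exchangeable. Hence
$$
\Ex\langle P_r,\ell_r\rangle=\Ex\,\ell_r(\varphi_m)
=\Ex\,\frac1{mt}\sum_{j=1}^m\Delta_{t\varphi_j}\hE(G^r)
\ge\Ex\,\frac1t\Delta_{tG^r}\hE(G^r)=\Ex[E(G^r)],
$$
by convexity and homogeneity of $\hE$. Taking expectations in (\ref{3.3}) finishes the proof.
\end{proof}

We proceed to supermodular functions. Fix $k$ and $m$, and put $\e_j:=32k/(32k+j)$. For $1\le j\le m$ let $\tau_j$ be the integer power of $2$ in $(\e_{j-1}/16,\e_{j-1}/8]$, and set
$$
s_j:=1-e^{-\tau_j}\in[\e_{j-1}/20,\e_{j-1}/8],\qquad\alpha_j:=1-s_j/k.
$$
Let $\xi_1,\dots,\xi_m$ be independent random variables with
$$
\mathbb P(\xi_j=\alpha_j)=\frac{k-1}{k\alpha_j},\qquad
\mathbb P\Big(\xi_j=\frac{\alpha_j}{1-s_j}\Big)=\frac{1-s_j}{k\alpha_j}.
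$$
Define $V_j(x):=\Ex[E(\xi_{j+1}\cdots\xi_mx)]$, so that $V_m=E$. Each ratio $\tau_j/\tau_m$ is an integer not exceeding $2m$. Therefore one value of $V_j$ costs at most $2m^2+1$ evaluations of $E$.

\medskip
{\bf Averaged Greedy Algorithm with Free Relaxation and errors $\{\de_j\}$ (AGAFR($\{\de_j\}$)).} Start at $G_0:=0$. For $j=1,\dots,m$ take any $G_j=(1-w_j)G_{j-1}+\la_j\varphi_j$, with $w_j\le1$, $\la_j\ge0$ and $\varphi_j\in\D$, such that
$$
V_j(G_j)\le\inf_{w\le1,\ \la\ge0,\ g\in\D}V_j((1-w)G_{j-1}+\la g)+\de_{j-1}.
$$

\begin{proof}[Proof of Theorem \ref{T1.5}(a)]
Write $f=\sum_{i=1}^kf_i$, where each $f_i$ is a nonnegative multiple of an element of $\D$. Put $s:=s_j$ and $y:=\alpha_jG_{j-1}$. The function $V_j$ is supermodular, so by telescoping
$$
\sum_{i=1}^k\big(V_j(y+sf_i)-V_j(y)\big)\le V_j(y+sf)-V_j(y).
$$
The points $y+sf_i$ are competitors at iteration $j$, and $V_j$ is convex. Hence
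\begin{align*}
V_j(G_j)-\de_{j-1}&\le\frac{k-1}{k}V_j(y)+\frac{1-s}{k}V_j\Big(\frac{y}{1-s}\Big)+\frac skV_j(f)\\
&=\alpha_jV_{j-1}(G_{j-1})+(1-\alpha_j)V_j(f).
\end{align*}
Let $W_0:=0$. Let $W_j$ equal $\xi_jW_{j-1}$ with probability $\alpha_j$ and $1$ otherwise, all choices being independent. By induction,
$$
V_j(G_j)\le\Ex[V_j(W_jf)]+\sum_{i<j}\de_i.
$$
We take $W:=W_m$, and it remains to prove that $v_j:=\Ex(W_j-1)^2\le\e_j$.

This holds for $j=0$; assume it for $j-1$. A direct computation gives $\Ex\xi_j=1$ and
$$
\operatorname{Var}\xi_j=\Big(1-\frac sk\Big)\Big(1+\frac{s}{k(1-s)}\Big)-1\le\frac{2s^2}{k}.
$$
Since $\Ex W_{j-1}\le1$, we have $\Ex W_{j-1}^2\le1+v_{j-1}\le2$. Thus
$$
v_j=\alpha_j\big(v_{j-1}+\operatorname{Var}\xi_j\cdot\Ex W_{j-1}^2\big)
\le\e_{j-1}-\frac{s(\e_{j-1}-4s)}{k}\le\e_{j-1}-\frac{\e_{j-1}^2}{32k}\le\e_j.
$$
The bound under (\ref{1.4}) follows from $\Ex|W-1|^q\le v_m^{q/2}$.
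\end{proof}

\section{Lower bounds for arbitrary algorithms}

In this section $\D=\{e_1,\dots,e_n\}$ and $\si:=k/m\le1$. For $x\in\R_+^n$ we write $|x|:=\sum_ix_i$ and $s_i:=kx_i$. For a set $J\subset\{1,\dots,n\}$ with $k$ elements put $f_J:=\frac1k\sum_{i\in J}e_i$.

Given $\alpha\in(0,1)$, we say that $x$ {\it exposes} $J$ if $|x|\le4$ and $x_i\ge\alpha/m$ for at least $\alpha k$ indices $i\in J$.

\begin{Lemma}\label{L4.1}
There are $c,C>0$, depending only on $\alpha$, with the following property. Let $n\ge Cm^2$, and let $E_0$ and $E_J$ be functions such that $E_J(x)=E_0(x)$ whenever $x$ does not expose $J$. Then for every randomized algorithm with at most $n^{ck}$ evaluations there is $J$ such that its output $G$ on $E_J$ satisfies $E_J(G)=E_0(G)$ with probability at least $1/2$.
\end{Lemma}

\begin{proof}
Choose $J$ uniformly at random. A point with $|x|\le4$ has at most $4m/\alpha$ coordinates $x_i\ge\alpha/m$. For large $C$, a fixed point therefore exposes $J$ with probability at most
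$$
2^k\big(4m/(\alpha n)\big)^{\alpha k}\le n^{-\alpha k/2}.
$$
Fix the random choices of the algorithm and run it on $E_0$. If $c=\alpha/4$ and $C$ is large, then with probability at least $1/2$ neither the evaluation points nor the output expose $J$. In that case the run on $E_J$ is the same. Averaging over the random choices gives the required $J$.
\end{proof}

All three lower bounds use the same convex function. Fix $\eta,\kappa>0$. Let $Z$ be a normal random variable with mean $0$ and variance $\eta^2/4$, with density $p$ and distribution function $\Phi$. Put $a:=\eta\sqrt\pi$, so that
\begin{equation}\label{4.1}
a\int_\R p(z+s)p(z)\,dz=e^{-s^2/\eta^2}=:w(s).
\end{equation}
Define nonnegative, strictly convex functions $h_z$ on $\R$ by
$$
h_z(0)=0,\qquad h_z'(s)=a\big(\Phi(z+s)-\Phi(z)\big).
$$
Then $|h_z'(s)|\le2\min(|s|,\eta)$. The mean $h:=\Ex h_Z$ satisfies $h(0)=h'(0)=0$ and $h''=w$. Set
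\begin{align*}
R_0(x)&:=\frac1k\sum_{i=1}^nh(s_i),\\
R_J(x)&:=\frac1k\sum_{i\notin J}h(s_i)+\Ex\min_{\la\ge0}\Big(\frac1k\sum_{i\in J}h_Z(s_i-\la)+\kappa\la\Big).
\end{align*}
The function $R_0$ penalizes sparsity: by Jensen's inequality,
\begin{equation}\label{4.2}
R_0(x)\ge h(\si)/\si\ge\si w(\si)/2,\qquad x\in\Sigma_m.
\end{equation}
The minimization over $\la$ removes this penalty near $f_J$. The averaging over $Z$ keeps the mixed derivatives bounded below.

\begin{Lemma}\label{L4.2}
The function $R_J$ is convex and of class $C^2$. On $\R_+^n$ it has the following properties.

{\rm(i)} $|\partial_iR_J|\le2\eta$, \ $0\le R_J(x)\le2\eta|x|$, \ and $R_J(tf_J)\le\kappa t$ for $t\ge0$.

{\rm(ii)} If $\frac1k\sum_{i\in J}\min(s_i,\eta)\le\kappa/2$, then $R_J(x)=R_0(x)$.

{\rm(iii)} The Hessian $H$ of $R_J$ satisfies $H_{ij}\ge-1$ and $(Hx)_i\le\eta$. In particular, $\Gamma_{ij}(R_J)\ge-1-2\eta$ on $S_n$.
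\end{Lemma}

\begin{proof}
For each value $z$ of $Z$, the minimum is attained at a unique $\la$. As a function of $x$, this minimum is convex. It is also a minimum of functions whose second derivatives are bounded uniformly in $z$ and $\la$. So its gradient is Lipschitz, uniformly in $z$, and has components $h_z'(s_i-\la)$, $i\in J$. Together with $R_J(0)=0$ this gives the first two bounds in (i). For the third take $\la=t$. Under the assumption of (ii) the derivative in $\la$ at $\la=0$ is nonnegative, so $\la=0$ for all $z$.

To prove (iii), fix $x$ and consider
$$
D(z):=\frac1k\sum_{i\in J}\Phi(z+s_i)-\Phi(z)-\frac\kappa a.
$$
This function is real analytic and tends to $-\kappa/a$ at infinity, so it has finitely many zeros. If $D(z)<0$, then $\la=0$ near $x$, and the Hessian of the minimum is diagonal, with entries $ka\,p(z+s_i)$, $i\in J$. If $D(z)>0$, then $\la>0$, and $t:=z-\la$ solves
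\begin{equation}\label{4.3}
\frac1k\sum_{i\in J}\Phi(t+s_i)=\Phi(z)+\frac\kappa a.
\end{equation}
Put $p_i:=p(t+s_i)$ and $\bar p:=\frac1k\sum_{i\in J}p_i$. Differentiating (\ref{4.3}) in $x$, we find that the Hessian of the minimum has entries
$$
a\big(kp_i\mathbf 1_{i=j}-p_ip_j/\bar p\big),\qquad i,j\in J.
$$
Its row sums are zero. By dominated convergence, $R_J\in C^2$ and we may differentiate twice under the expectation.

By (\ref{4.3}), the map $z\mapsto t$ is strictly increasing on $\{D>0\}$, and $p(z)\,dz=\bar p\,dt$. So (\ref{4.1}) gives, for distinct $i,j\in J$,
$$
0\le-H_{ij}\le a\int_\R p(t+s_i)p(t+s_j)\,dt=w(s_i-s_j)\le1.
$$
All other off-diagonal entries vanish, and $0\le\sum_jH_{ij}\le kw(s_i)$ for every $i$. Hence
$$
(Hx)_i=x_i\sum_jH_{ij}+\sum_{j\ne i}H_{ij}(x_j-x_i)\le2\max_ssw(s)\le\eta.
$$
The bound on $\Gamma_{ij}$ follows from (\ref{2.1}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.4}(a)]
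Take
\begin{equation}\label{4.4}
\eta=\si,\qquad\kappa=\si/12,\qquad\alpha=1/48.
\end{equation}
If $|x|\le4$ and $x$ does not expose $J$, then $\frac1k\sum_{i\in J}\min(s_i,\si)\le2\alpha\si=\kappa/2$, and so $R_J(x)=R_0(x)$. By (\ref{4.2}) we have $R_0\ge\si/6$ on $\Sigma_m$, while $R_J(f_J)\le\si/12$.

Lemmas \ref{L4.2}(iii) and \ref{L2.1}(b) show that $R_J$ satisfies (\ref{1.2}) on $S_n$ with $3u$ in place of $\om(u)$. By Lemma \ref{L4.2}(i) and convexity, its tangent values $L(x,g)$ lie in $[-4\si,2\si]$. So it also satisfies (\ref{1.2}) with the constant $6\si$ in place of $\om(u)$. Concavity gives $\om(u)\ge\om(\si)\min(u/\si,1)$. Therefore
$$
E_J:=\frac{\om(\si)}{6\si}R_J\in\F(\om).
$$
We apply Lemma \ref{L4.1}, with $E_0$ the same multiple of $R_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.5}(b)]
Keep the parameters (\ref{4.4}), and let $P$ be $R_J/\si$ or $R_0/\si$. In both cases $0\le P\le2|x|$, $|\partial_iP|\le2$, and $\partial_i\partial_jP\ge-1/\si$. Put
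$$
v:=\sqrt\si/100,\qquad u:=(|x|-1)/v,\qquad A:=\sqrt{1+u^2}.
$$
Fix a convex $C^2$ function $\zeta$ with $\zeta=0$ on $(-\infty,-2]$, $\zeta'=1/2$ on $[-3/2,\infty)$, and $\zeta''\le2$. Define $F_J$ and $F_0$ by the formula $F:=A+\zeta(P-A)$. The Hessian of $F$ has entries
$$
(1-\zeta')v^{-2}A^{-3}+\zeta'\,\partial_i\partial_jP+\zeta''\,z_iz_j,\qquad z_i:=\partial_i(P-A).
$$
It is a sum of positive semidefinite matrices, so $F$ is convex.

If $A\ge5$, then $P\le2+2vA\le A-2$, so $F=A$ and all the entries are positive. This covers the case $|x|>4$. If $A<5$, we use $|z_i-z_j|\le4$, which implies $z_iz_j\ge-4$. The entries are then at least $40/\si-1/(2\si)-8>0$. Thus $F$ is supermodular, and $F_J(x)=F_0(x)$ whenever $x$ does not expose $J$.

Put $\beta_0:=1+\zeta(-1)$. The tangent to $\zeta$ at $-1$ gives $F_0\ge\beta_0+(A-1+P)/2$. On $\Sigma_m^+$ we have $R_0/\si\ge1/6-2v|u|$, by (\ref{4.2}) and the bound on the gradient. Considering $|u|\le1$ and $|u|>1$ separately, we get
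$$
F_0\ge\beta_0+0.07\qquad\text{on }\Sigma_m^+.
$$
At the point $x=tf_J$ we have $t=1+vu$, $P\le t/12$, and $A-1\le|u|^q$. Hence
$$
F_J(tf_J)\le A+\zeta(P-1)\le\beta_0+|u|^q+t/24\le\beta_0+0.05+2|u|^q.
$$
So $E_J:=\gamma v^qF_J/2$ satisfies (\ref{1.4}) with $f=f_J$ and $b=\gamma v^q(\beta_0+0.05)/2$. Lemma \ref{L4.1} yields an error of at least $0.01\gamma v^q\ge10^{-6}\gamma\si^{q/2}$.
\end{proof}

It remains to obtain the exact constant. The function $R_J$ produces a gap of about $\si/2$. The other half comes from a term that is concave in the mass placed on $J$. Moving mass to $J$ takes it away from the other coordinates, and the curvature of $R_J$ in those coordinates pays for the concavity if there are few of them. We therefore divide the new term by a smooth count of the nonzero coordinates. The next lemma supplies this count.

\begin{Lemma}\label{L4.3}
For every $\e\in(0,1)$ there are functions $\chi$ and $\phi$ on $[0,\infty)$ with the following properties.

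{\rm(i)} $\chi$ is smooth, concave and increasing, $\chi(0)=0$ and $\chi(1)=1$.

{\rm(ii)} $\phi$ is continuous, convex and nonpositive, $\phi(0)=0$, $\phi(1)\ge-\e$, and $\phi''=\e^{-3}(\chi')^2/\chi$ on $(0,\infty)$.

{\rm(iii)} If $0<\chi(r)<1-\e$, then $\phi''(r)\ge1/\chi(r)$.

{\rm(iv)} The functions $\chi'(r)$, $r\chi''(r)$ and $r\phi''(r)$ are bounded.
\end{Lemma}

\begin{proof}
For large $\Lambda$ put $r_0:=1/(e^\Lambda-1)$ and
$$
\chi(r):=\frac1\Lambda\ln\Big(1+\frac r{r_0}\Big),\qquad
\phi(r):=-\e^{-3}\int_0^\infty\min(r,t)\frac{\chi'(t)^2}{\chi(t)}\,dt.
$$
Property (i) is clear. We have $\chi'(t)=1/(\Lambda(t+r_0))$ and $t\chi'(t)\le\min(\chi(t),1/\Lambda)$. This gives (iv), and also
$$
-\e^3\phi(1)\le\int_0^1\min\Big(1,\frac1{\Lambda u}\Big)du+\int_1^\infty\frac{dt}{\Lambda^2t^2}=\frac{1+\ln\Lambda}{\Lambda}+\frac1{\Lambda^2}.
$$
So (ii) holds for large $\Lambda$. If $\chi(r)<1-\e$, then $r+r_0<2e^{-\e\Lambda}\le1/\Lambda$ for large $\Lambda$. Hence $\chi'(r)\ge1$, which gives (iii).
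\end{proof}

\begin{proof}[Proof of Theorem \ref{T1.4}(b)]
Fix $\e\in(0,1/12)$. Below, $C_\e$ denotes constants that depend only on $\e$, and $\si$ is small enough in terms of $\e$. Take $R_J$ with $\eta=\e$ and $\kappa=\e\si$. Besides $\chi$ and $\phi$, fix three functions on $[0,\infty)$:
\begin{itemize}
\item a smooth concave $\mu$ with $\mu(s)=s$ on $[0,2]$ and $\mu=3$ on $[4,\infty)$;
\item $\psi$ with $\psi=0$ on $[0,1]$ and $\psi''(s)=\e\min(s-1,1)/s$ for $s\ge1$, of class $C^2$;
\item a smooth $\beta$ with $-1\le\beta'\le0$ and $\beta''\ge-1$, equal to $1/2-\e$ on some interval $[0,y_0]$, $y_0>0$, and to $0$ on $[1,\infty)$.
\end{itemize}
Such a $\beta$ is obtained by a small modification of $\frac12\max(1-y^2,0)$. For $x\in S_n$ put $r_i:=mx_i$ and
$$
y:=\frac1k\sum_{i\in J}\mu(s_i),\qquad T:=\e+\frac1m\sum_{i=1}^n\chi(r_i),\qquad B:=\frac{\beta(y)}{T}.
$$
Define
$$
F_J:=R_J+\frac1k\sum_{i=1}^n\psi(s_i)+\frac{2\si}{m}\sum_{i=1}^n\phi(r_i)+(1-3\e)\si B.
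$$
Define $F_0$ in the same way, with $R_0$ and $\beta(0)$ in place of $R_J$ and $\beta(y)$. These functions are continuous on $S_n$. All derivatives below are taken at points with positive coordinates.

\smallskip
{\it Step 1: $F_J$ is convex on $S_n$.} Let $d\in\R^n$, $\sum_id_i=0$, and let dots denote derivatives in the direction $d$. Then
\begin{equation}\label{4.5}
\ddot B=\frac{\beta''\dot y^2}{T}-\frac{2\beta'\dot y\dot T}{T^2}+\frac{2\beta\dot T^2}{T^3}+\frac{\beta'\ddot y}{T}-\frac{\beta\ddot T}{T^2}.
\end{equation}
The last three terms are nonnegative, since $y$ and $T$ are concave. Hence
$$
\ddot B\ge-(1+\e)\frac{\dot y^2}{T}-\frac{\dot T^2}{\e T^3}.
$$
By the Cauchy--Schwarz inequality and Lemma \ref{L4.3}(ii),
$$
\dot T^2=\Big(\sum_i\chi'(r_i)d_i\Big)^2\le\e^3mT\sum_i\phi''(r_i)d_i^2.
$$
As $T\ge\e$, it follows that $\si\dot T^2/(\e T^3)\le k\sum_i\phi''(r_i)d_i^2$. This is half of the second derivative of the term with $\phi$ in $F_J$. Since $(1-3\e)(1+\e)\le(1-\e)^2$, we get
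\begin{equation}\label{4.6}
\ddot F_J\ge k\sum_ic_id_i^2-(1-\e)^2\frac{\si\dot y^2}{T},\qquad
c_i:=\mathbf 1_{i\notin J}\,w(s_i)+\psi''(s_i)+\phi''(r_i).
\end{equation}

Let $I$ be the set of all $i$ such that $i\notin J$ or $s_i>2$. Because $\sum_id_i=0$,
$$
\dot y=-\sum_{i\notin J}d_i-\sum_{i\in J}(1-\mu'(s_i))d_i,\qquad\text{and so}\qquad
\dot y^2\le\Big(\sum_{i\in I}\frac1{c_i}\Big)\sum_ic_id_i^2.
$$
We estimate $1/c_i$ for $i\in I$. If $s_i\le\e^2$, then $i\notin J$ and $c_i\ge\max(1-\e,\phi''(r_i))$. By Lemma \ref{L4.3}(iii) this gives $1/c_i\le\chi(r_i)/(1-\e)^2$. If $\e^2<s_i\le2$, then $c_i\ge w(2)$. If $s_i>2$, then $c_i\ge\e/s_i$. In the last two cases $1/c_i\le C_\e s_i$. Since $\sum_is_i=k=\si m$,
$$
\sum_{i\in I}\frac1{c_i}\le\frac{\sum_i\chi(r_i)}{(1-\e)^2}+C_\e\si m\le\frac{mT}{(1-\e)^2}.
$$
Together with (\ref{4.6}) this shows that $\ddot F_J\ge0$.

\smallskip
{\it Step 2: $\Gamma_{ij}(F_J)\ge-1-5\e$.} The quantity $\Gamma_{ij}$ is linear in the function. By Lemma \ref{L4.2}, $R_J$ contributes at least $-1-2\e$. By (\ref{2.1}), the term with $\psi$ contributes at least $-2\sup_ss\psi''(s)=-2\e$, and the term with $\phi$ at least $-4\si\sup_rr\phi''(r)\ge-C_\e\si$.

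Consider now $B$. The derivatives of $y$ and $T$ in the directions $e_i-x$ are bounded by $C_\e$, and $T\ge\e$. So the first three terms of (\ref{4.5}) contribute at least $-C_\e$ to $\Gamma_{ij}(B)$. The last two terms correspond to a nonnegative diagonal matrix $H$. It satisfies $(Hx)_i\le C_\e$, because $s\mu''(s)$ and $r\chi''(r)$ are bounded. By (\ref{2.1}) we conclude that $\Gamma_{ij}(B)\ge-C_\e$. In total,
$$
\Gamma_{ij}(F_J)\ge-1-4\e-C_\e\si\ge-1-5\e.
$$

\smallskip
{\it Step 3: the gap.} At the point $f_J$ we have $y=1$ and $s_i\le1$, so
$$
F_J(f_J)\le R_J(f_J)\le\e\si.
$$
For $x\in\Sigma_m$, Jensen's inequality gives $\frac1m\sum_i\phi(r_i)\ge\phi(1)\ge-\e$ and $T\le1+\e$. With (\ref{4.2}) and $\si\le\e^2$ we obtain
$$
F_0(x)\ge\si\Big(\frac{1-\e}{2}-2\e+\frac{(1-3\e)(1/2-\e)}{1+\e}\Big)\ge(1-6\e)\si.
$$

Take $\alpha:=\frac14\min(\e\si/2,y_0)$. If $x\in S_n$ does not expose $J$, then $\frac1k\sum_{i\in J}\min(s_i,3)\le4\alpha$. Hence $R_J(x)=R_0(x)$ by Lemma \ref{L4.2}(ii), and $y\le y_0$. So $F_J(x)=F_0(x)$.

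By Steps 1 and 2 and Lemma \ref{L2.1}(b), the function $E_J:=KF_J/(1+5\e)$ is convex and satisfies (\ref{1.2}) with the modulus $K\ln(1+u)$, and hence also with $Ku$. Lemma \ref{L4.1} provides $J$ such that, with probability at least $1/2$,
$$
E_J(G)-E_J(f_J)\ge\frac{1-7\e}{1+5\e}\,K\si\ge(1-12\e)\,\om(\si).
$$
Replacing $\e$ by $\e/12$ completes the proof.
\end{proof}

\end{document}
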